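\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}

\begin{document}

\title{\bf Coverage Probability of Nearly Monotone Random Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much accuracy of coverage is lost by requiring the endpoints of a nonrandomized random interval to be monotone in the observed count. For a binomial parameter in $[0.1,0.9]$, the smallest uniform coverage error of a monotone half-open interval is $2\phi(z)\|z\sqrt n\|/\sqrt n+O(n^{-3/4})$, where $z$ is the usual normal quantile and $\|\cdot\|$ is the distance to the nearest integer. Suppose that monotonicity is required only between counts at least $d$ apart. The arithmetic term persists while $d$ is small compared with $n^{1/4}$. Beyond that scale it disappears, and the best error has exact order $1/(d\sqrt n)$, down to a floor of order $1/n$. For Poisson and negative binomial variables there is no arithmetic term, and the best error has exact order $\min\{n^{-3/4},1/(d\sqrt n)\}$.
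\end{abstract}

\section{Binomial Random Intervals}\label{secbin}

Let $K$ be the number of successes in $n$ independent trials with success probability $p$. Fix a level $\ga\in(\frac12,1)$ and define $z$ by $2\Phi(z)-1=\ga$, where $\Phi$ is the standard normal distribution function, with density $\phi$. A random interval is specified by two functions $L(k)\le U(k)$. Chen \cite{Chen} showed that, if these functions are monotone, the worst coverage probability over $[a,b]\subset(0,1)$ can be found by examining $a$, $b$ and the endpoints $L(k)$, $U(k)$. He stressed that monotonicity is the only hypothesis needed. We ask what this hypothesis costs. How close to $\ga$ can the coverage of a monotone interval be kept, and how far from monotone must an interval be to do better?

For an integer $d\ge1$, call the interval {\it $d$-monotone} if
\[
L(j)\le L(k)\quad\text{and}\quad U(j)\le U(k)\qquad\text{whenever } k\ge j+d .
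\]
Thus $d=1$ means that the endpoints are nondecreasing. We use the half-open coverage probability
\[
C(p)=\Pr\{L(K)\le p<U(K)\mid p\},
\]
and call $\sup_{p\in[a,b]}|C(p)-\ga|$ the {\it error} of the interval. Let $\ep_n(d)$ be the infimum of the error over all $d$-monotone intervals. No restriction is placed on their lengths.

The open and closed intervals with the same endpoints have the same coverage except at those endpoints. The example in \cite[Section 5]{Chen} shows that the convention matters when a lower endpoint equals an upper endpoint. With the half-open convention, the two jumps of the coverage at such a point can cancel.

All our statements concern sufficiently large $n$. Constants may depend on $\ga$, $a$, $b$ and the family of distributions, but not on $n$ or $d$. We write $x\asymp y$ if $x/y$ lies between two positive constants, and $\|x\|$ for the distance from $x$ to the nearest integer. For monotone and slightly disordered intervals, we have

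\begin{theorem}\label{arith}
Suppose that $a\le0.1$ and $b\ge0.9$. Then
\[
\ep_n(d)=2\phi(z)\,\frac{\|z\sqrt n\|}{\sqrt n}+O\Big(n^{-3/4}+\frac{d^2}{n}\Big).
\]
Moreover, $\ep_n(1)\asymp n^{-3/4}+\|z\sqrt n\|\,n^{-1/2}$.
\end{theorem}

See Appendix \ref{apparith} for a proof. The sequence $z\sqrt n$ is equidistributed modulo $1$. Hence, if $d=o(n^{1/4})$, the numbers $\sqrt n\,\ep_n(d)$ are asymptotically uniformly distributed on $[0,\phi(z)]$. For a typical sample size, no monotone interval improves on the order $n^{-1/2}$, while exceptional sample sizes admit the order $n^{-3/4}$. For intervals with more disorder, we have

\begin{theorem}\label{trade}
For every $[a,b]\subset(0,1)$ with $a<b$, there are positive constants $c_1,c_2$ such that
\[
\ep_n(d)\asymp\frac1{d\sqrt n}\qquad\text{for } c_1n^{1/4}\le d\le c_2\sqrt n .
\]
This order is attained by an interval with $C(p)\ge\ga$ for all $p\in(0,1)$, whose expected length is $2z\sqrt{p(1-p)/n}+O(1/(d\sqrt n))$ uniformly for $p\in[a,b]$.
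\end{theorem}

The proof is in Appendix \ref{apptrade}. Thus, for typical $n$, the best error falls from order $n^{-1/2}$ to order $n^{-3/4}$ as $d/n^{1/4}$ passes from a small constant to a large one. At the other end of the range, we obtain a confidence interval that depends only on $K$, has coverage in $[\ga,\ga+O(1/n)]$ throughout $[a,b]$, and has the usual expected length up to $O(1/n)$.

Brown, Cai and DasGupta \cite{BCD1,BCD2} showed that the coverage of the customary intervals has a lattice oscillation of order $n^{-1/2}$. The established remedies use something besides $K$: an auxiliary random number \cite{Stevens}, the order of the observations \cite{Korn}, or a splitting of the sample \cite{DH}. They are compared in \cite{Thulin}. The closest nonrandomized constructions are the intervals of minimal total length of Crow \cite{Crow}, Blyth and Still \cite{BS}, Casella \cite{Casella}, and Schilling and Doi \cite{SD}. These use coincident endpoints, and Crow pushes short acceptance regions off center. Our monotone construction is an asymptotic version of his device. To our knowledge, these works contain neither the arithmetic obstruction of Theorem \ref{arith} nor a relation between disorder and accuracy.

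\section{Poisson Random Intervals}

Let $K$ be the sum of $n$ independent Poisson variables of mean $\lambda$. Define $\ep_n(d)$ as before, with $\lambda\in[a,b]\subset(0,\infty)$ in place of $p$. Here the order of the best error is given by a single formula.

\begin{theorem}\label{pois}
There is a constant $c_2>0$ such that
\[
\ep_n(d)\asymp\min\Big\{n^{-3/4},\frac1{d\sqrt n}\Big\}\qquad\text{for } 1\le d\le c_2\sqrt n .
\]
\end{theorem}

This is a special case of Theorem \ref{fund} in Section \ref{secfund}. The binomial case differs because its variance has an interior maximum.

\section{Negative-Binomial Random Intervals}

Let $\Pr\{K=k\}=\binom{k+n-1}{k}p^n(1-p)^k$ for $k\ge0$, with $p\in[a,b]\subset(0,1)$. Since the mean decreases with $p$, we reverse the endpoint inequalities in the definition of $d$-monotonicity and use the interval $(L(K),U(K)]$. With these conventions, we have

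\begin{theorem}
The conclusion of Theorem \ref{pois} holds for negative binomial random intervals.
\end{theorem}

This follows from Theorem \ref{fund}, applied to geometric variables with mean $\theta=(1-p)/p$ and variance $\theta(1+\theta)$.

\section{Fundamental Theorem of Nearly Monotone Intervals}\label{secfund}

Let $X$ belong to a nondegenerate natural exponential family supported on a set of consecutive integers. We parameterize the family by its mean $\theta$, which ranges over an open interval $\Theta$, and write $v(\theta)$ for the variance. The function $v$ is positive and analytic. It is constant on no interval, since only normal families have constant variance.

Let $K$ be the sum of $n$ independent copies of $X$. Fix $[a,b]\subset\Theta$ with $a<b$, and define $C(\theta)$ and $\ep_n(d)$ as in Section \ref{secbin}.

\begin{theorem}\label{fund}
There are positive constants $c_0,c_1,c_2$ for which the following statements hold.

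(I) If $1\le d\le c_2\sqrt n$, then $\ep_n(d)\ge c_0\min\{n^{-3/4},1/(d\sqrt n)\}$.

(II) If $v$ is monotone on $[a,b]$, then $\ep_n(1)=O(n^{-3/4})$.

(III) If $c_1n^{1/4}\le d\le c_2\sqrt n$, there is a $d$-monotone interval which always contains $K/n$, always has length $O(n^{-1/2})$, and satisfies
\[
\ga\le C(\theta)\le\ga+O\Big(\frac1{d\sqrt n}\Big),\qquad
\mathbb E_\theta[U(K)-L(K)]=2z\sqrt{\frac{v(\theta)}n}+O\Big(\frac1{d\sqrt n}\Big)
\]
uniformly for $\theta\in[a,b]$.
\end{theorem}

Theorem \ref{fund} is proved in Appendix \ref{appfund}. The rate $1/(d\sqrt n)$ arises as follows. Since the variance changes with $\theta$, so must the number of counts whose interval covers $\theta$. One extra count adds a probability of order $n^{-1/2}$. Exchanging a count for one that lies $d$ steps further from the mean removes a probability of order $d/n$. Hence about $\sqrt n/d$ simultaneous exchanges are needed to hide the extra count. They alter the slope of the coverage function, and the resulting sawtooth has height of order $1/(d\sqrt n)$. The main work, in statement (III), is to keep the coverage level without ever making more than this order of exchanges at once.

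\section{Coverage Error without Monotonicity}

We have restricted $d$ to a small multiple of $\sqrt n$. For intervals of the usual size that contain the point estimate, further disorder does not improve the order of the error.

\begin{theorem}\label{floor}
In the setting of Section \ref{secfund}, let $\beta>0$. Suppose that $L(k)\le k/n\le U(k)$ for all $k$, and that $\sum_{na\le k\le nb}[U(k)-L(k)]\le\beta\sqrt n$. Then the error is at least $c/n$, where $c>0$ may depend on $\beta$. If the coverage of the open or of the closed interval is used instead, the error is at least $c/\sqrt n$.
\end{theorem}

See Appendix \ref{appfloor} for a proof. By Theorem \ref{fund}(III), the order $1/n$ is attained when $\beta$ is large enough.

We do not determine the constants in Theorem \ref{trade}, nor the shape of the binomial transition at $d\asymp n^{1/4}$. The constants in our construction are large, and we make no claim about its performance for small samples.

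\appendix

\section{Proof of Theorem \ref{fund}}\label{appfund}

\subsection{Preliminary Estimates}

Put $m=n\theta$ and $\si=\si(m)=\sqrt{nv(m/n)}$. We think of $m$ as time. Write
\[
P_m(k)=\Pr\{K=k\mid\theta\},\qquad f_A(m)=\sum_{k\in A}P_m(k),\qquad
A(m)=\{k:nL(k)\le m<nU(k)\}.
\]
The points of $A(m)$ are {\it accepted} at time $m$, and the coverage is $f_{A(m)}(m)$. Derivatives of $f_A$ are taken with $A$ fixed. The letter $c$ denotes positive constants that may vary.

We use the local Edgeworth expansion for lattice variables \cite[Theorem 22.1]{BR}. With $x_k=(k-m)/\si$, it gives
\begin{equation}\label{local}
P_m(k)=\frac{\phi(x_k)}\si\Big[1+\frac{v'(\theta)}{6\si}(x_k^3-3x_k)\Big]+O\Big(\frac{n^{-3/2}}{1+x_k^4}\Big)
\end{equation}
uniformly in $k$. The estimate is also uniform on compact subsets of $\Theta$. Indeed, its proof by Fourier inversion needs only bounds on moments, a positive lower bound on the variance, and a bound less than $1$ for the modulus of the characteristic function on compact subsets of $(0,\pi]$. All of these are locally uniform in $\theta$. Taking differences in (\ref{local}) gives
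\begin{equation}\label{diff}
P_m(k)-P_m(k+1)=\frac{x_k\phi(x_k)}{\si^2}+O\Big(\frac{n^{-3/2}}{1+x_k^4}\Big).
\end{equation}
We also have, uniformly in $A$,
\begin{equation}\label{score}
\partial_mP_m(k)=\frac{k-m}{\si^2}P_m(k),\qquad f_A^{(j)}(m)=O(n^{-j/2})\quad(j=1,2,3).
\end{equation}
The identity is the score formula of an exponential family. The bounds follow by repeated differentiation and $\mathbb E|K-m|^j=O(n^{j/2})$. For bounded $x_k$, these formulas yield
\begin{equation}\label{mixed}
\partial_m[P_m(k)-P_m(k+1)]=O(n^{-3/2}).
\end{equation}

\begin{lemma}\label{window}
Let $W=\{l,l+Q,\dots,u\}$ with $Q\in\{1,2\}$. Put $x=(l-Q/2-m)/\si$ and $y=(u+Q/2-m)/\si$. Then
\begin{equation}\label{win}
Qf_W=\Phi(y)-\Phi(x)+O\Big(\frac{|x+y|}{\sqrt n}+\frac1n\Big),\qquad
Qf_W'=\frac{\phi(x)-\phi(y)}\si+O\Big(\frac1n\Big).
\end{equation}
The first remainder is also $O(n^{-1/2})$. If $y-x=2z+s/\si$ and $x+y=2\tau/\si$, with $s=O(1)$ and $\tau=O(n^{1/4})$, then
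\begin{gather}
Qf_W=\ga+\frac{\phi(z)s}\si-\frac{z\phi(z)\tau^2}{\si^2}+O\Big(\frac{1+|\tau|}n\Big),\label{win2}\\
Qf_W'=\frac{2z\phi(z)\tau}{\si^2}+O\Big(\frac1n\Big),\qquad
P_m(l)-P_m(u+Q)=\frac{2z\phi(z)\tau}{\si^2}+O\Big(\frac1n\Big).\label{win3}
\end{gather}
\end{lemma}

\begin{proof}
Sum (\ref{local}) over $W$ by the midpoint rule, and do the same after multiplying by $x_k/\si$. The skewness term contributes $v'(\theta)[\psi(y)-\psi(x)]/(6\si)$ to $Qf_W$, where $\psi(t)=(1-t^2)\phi(t)$ is even, bounded and Lipschitz. This proves (\ref{win}). The other formulas are Taylor expansions of (\ref{win}) and (\ref{local}) about $\pm z$.
\end{proof}

\subsection{Proof of Statement (I)}

Consider a $d$-monotone interval of error $\ep$. We may assume $\ep\le\eta/\sqrt n$ and $d\le\eta\sqrt n$, where $\eta$ is a small constant. Discard all $k$ with $|k|>n^2$. This changes the coverage by $O(n^{-3})$ and leaves finitely many endpoints.

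Let $l=\min A(m)$ and $u=\max A(m)$, and define $x,y$ as in Lemma \ref{window} with $Q=1$. By $d$-monotonicity, $A(m)$ contains all integers of $[l+d,u-d]$. Writing $D(m)=f'_{A(m)}(m)$, we obtain
\begin{equation}\label{rag}
\Phi(y)-\Phi(x)=\ga+O(d/\sqrt n),\qquad \si D=\phi(x)-\phi(y)+O(d/\sqrt n).
\end{equation}
The same holds for left limits. Since $\ga>\frac12$, it follows that $x\le-c$, $y\ge c$ and $\min(|x|,y)\le z+O(\eta)$. In particular, both $A(m-)$ and $A(m)$ contain all integers within $c\si$ of $m$.

A point $k$ entering at time $m$ must exceed $m+c\si$. Otherwise $\lceil m\rceil\ge k+d$ would have a smaller lower endpoint than $k$. Similarly, a point leaving at time $m$ is less than $m-c\si$. By (\ref{score}), {\it every entry and every exit increases $D$}. Between these events, $D'=O(1/n)$.

Put $R=1+n\ep$. We claim that
\begin{equation}\label{slope}
D(m)=O(R/n)\quad\text{on the middle third of }[na,nb].
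\end{equation}
If $D(m-)\ge0$, then (\ref{rag}) gives $\phi(x)\ge\phi(z)/2$ just before $m$. An exit at such a time therefore increases $D$ by at least $c_3/n$, for a constant $c_3>0$. Choose a constant $\ell>0$ so small that $D$ loses at most $c_3/(2n)$ in time $\ell$.

Suppose that $D(m_0)\ge D_0:=c_3/n+5\ep/\ell$. Then $D\ge D_0/2$ on $[m_0,m_0+\ell]$. Some point must leave in $(m_0,m_0+\ell]$, since otherwise the coverage would rise by more than $2\ep$. Hence $D(m_0+\ell)\ge D(m_0)+c_3/(2n)$. After $O(\sqrt n)$ repetitions, this contradicts the bound $D=O(n^{-1/2})$ in (\ref{score}). The case $D(m_0)\le-D_0$ is excluded in the same way, going backward in time and using entries. This proves (\ref{slope}).

By (\ref{rag}) and (\ref{slope}), $\phi(x)-\phi(y)=O((R+d)/\sqrt n)=O(\eta)$. Thus $|x|$ and $y$ lie in a fixed compact subset of $(0,\infty)$, and both equal $z+O((R+d)/\sqrt n)$. Therefore
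\[
|A(m)|=2z\si(m)+O(R+d).
\]
As $v$ is not constant and $\eta$ is small, $|A(m)|$ changes at some time in the middle third. Each point entering or leaving at that time is within $O(R+d)$ of $m\pm z\si$. It has probability $\phi(z)/\si+O((R+d)/n)$ and increases $D$ by at least $c/n$. By (\ref{slope}), there are $O(R)$ such points. The numbers of entries and exits differ, so
\[
2\ep\ge\frac{\phi(z)}\si-O\Big(\frac{R(R+d)}n\Big).
\]
It follows that $R(R+d)\ge c\sqrt n$, whence $R\ge c\min\{n^{1/4},\sqrt n/d\}$. If $c_2$ is small enough, this bound exceeds $2$, and then $n\ep\ge R/2$. Statement (I) follows.

\subsection{Proof of Statement (II)}

We prove a slightly more general result, for use in Appendix \ref{apparith}.

\begin{lemma}\label{mono}
Suppose that $v$ is monotone on $[a,b]$, or that $v$ increases on $[a,\theta^*]$ and decreases on $[\theta^*,b]$ with $2z\si(n\theta^*)$ an integer. Then some monotone interval has error $O(n^{-3/4})$. The bound is uniform for $z$ in a compact subset of $(0,\infty)$, with $\ga=2\Phi(z)-1$.
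\end{lemma}

\begin{proof}
For $m\in[na,nb]$, define
\[
w=\lceil2z\si\rceil,\qquad s=w-2z\si,\qquad \tau=\pm\max\{0,\sqrt{s\si/z}-\kappa\},
\]
with the plus sign where $v$ increases and the minus sign where it decreases. Between jumps of $w$, the derivative of $s\si/z$ is $-v'(\theta)+O(n^{-1/2})$. We can therefore choose the constant $\kappa$ so that $\tau$ is $1$-Lipschitz there. In the second case of the lemma, $\tau$ vanishes near $n\theta^*$, so the change of sign causes no jump.

Where $v$ increases, a jump of $w$ takes $s$ from $0$ to $1$. Where $v$ decreases, it takes $s$ from $1$ to $0$. In both cases $\tau$ jumps upward, by an amount of order $n^{1/4}$. Hence
\[
l=\lceil m+\tau-w/2\rceil\qquad\text{and}\qquad u=l+w-1
\]
are nondecreasing in $m$. The center of $[l,u]$ is $m+\tau+O(1)$, and $\tau^2=s\si/z+O(n^{1/4})$. By (\ref{win2}), the probability of $[l,u]$ is $\ga+O(n^{-3/4})$.

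Continue $l$ and $u$ by translation outside $[na,nb]$ and replace them by their right limits. The monotone interval given by $nL(k)=\inf\{m:u(m)\ge k\}$ and $nU(k)=\inf\{m:l(m)>k\}$ has exactly these acceptance sets.
\end{proof}

\subsection{Proof of Statement (III)}

We divide time into short slots. Exchanges of lower endpoints among even counts make the coverage nearly correct at the start of each slot. A sliding window of odd counts then removes most of the remaining error.

\paragraph{Slots and reference windows.}
Choose $a_2<a_1<a$ and $b<b_1<b_2$ in $\Theta$. We construct acceptance sets for $m\in[na_2,nb_2]$. Put $r=\sqrt n/d$. By the choice of $c_1$ and $c_2$, we may assume $r\ge r_0$ and $d/r\ge r_0$, for any constant $r_0$. Note that $r^2\le\sqrt n/r_0$.

We shall choose large integers $B,N,M,\Lambda$ in this order, and $r_0$ last. Implied constants do not depend on these five numbers until the paragraph on endpoints and length. Set
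\[
T=2\lceil Br\rceil,\qquad G=\frac d{10T}.
\]
For large $r_0$, the numbers $T$ and $G$ are large, while $\Lambda T/n^{1/4}$ and $GT/\sqrt n$ are small.

{\it Slot} $t$ is the interval $[m_t,m_{t+1})$, where $m_t=tT$. Put $\si_t=\si(m_t)$ and $\omega_t=z\phi(z)T/\si_t^2$. The reference windows are
\[
V_t=\{k\text{ even}:|k-m_t+\Lambda T|\le h_t\},\qquad
W_t=\{k\text{ odd}:|k-m_t-2\Lambda T|\le h_t\}.
\]
The integer $h_t$ is constant except at {\it resets}, where it is set to $\lceil z\si_t\rceil+1$. Successive resets will be between $G$ and $2G$ slots apart. Thus $h_t=z\si_t+O(1)$, and a reset changes $h_t$ by at most $1$. Let
\[
H_t=\frac{f_{V_t\cup W_t}(m_t)-\ga}{\omega_t}.
\]
Just after a reset, (\ref{win2}) applies to both windows with $2\le s\le6$, and gives
\begin{equation}\label{H}
\frac{\si_t}{zT}\le H_t\le\frac{7\si_t}{zT},\qquad\text{so that}\qquad H_t\asymp rG .
\end{equation}
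If $h_{t+1}=h_t$, the windows are translated by $T$. By (\ref{local}), $P_{m+T}(k+T)-P_m(k)=O(Tn^{-3/2})$, so in this case $H_{t+1}-H_t=O(1)$.

\paragraph{Loans.}
Call the points of $V_t\setminus V_{t-1}$ the {\it fresh points} of slot $t$. There are at least $T/4$ of them. A {\it loan} opened in slot $s$ and due in slot $s'>s$ is a pair $(j,j')$ of fresh points of these slots, used in no other loan. It exchanges the slots in which $j$ and $j'$ are first accepted. The loan is {\it outstanding} in slots $s,\dots,s'-1$. The accepted even points in slot $t$ form the set $\widetilde V_t$, obtained from $V_t$ by replacing $j$ with $j'$ for every outstanding loan.

The {\it length} of the loan is $s'-s$, and its {\it span} is $j'-j$. All lengths will lie between $1000$ and $2.01G$, so the span differs from $(s'-s)T$ by at most $2T$. The {\it value} of the loan in slot $t\in[s,s']$ is
\begin{equation}\label{value}
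\frac{P_{m_t}(j)-P_{m_t}(j')}{\omega_t}=\sum_{k=j}^{j'-1}\frac{P_{m_t}(k)-P_{m_t}(k+1)}{\omega_t}.
\end{equation}
Here every $x_k$ is close to $z$. By (\ref{diff}), each summand is within $0.1\%$ of $1/T$. Hence the value of a loan is within $1\%$ of its length. By (\ref{mixed}), the value changes by $O((j'-j)/\sqrt n)$ from one slot to the next.

\begin{lemma}\label{schedule}
The resets and loans can be chosen so that, in every slot, the total span of the outstanding loans is at most $8\si_t/z$ and
\[
f_{\widetilde V_t\cup W_t}(m_t)=\ga+O(r\omega_t).
\]
\end{lemma}

\begin{proof}
We use loans of geometrically increasing lengths, and arrange that only neighboring scales interact in any one slot. This is in the spirit of the redundant counters of \cite{CK}, which avoid long chains of carries.

Let $J$ be the largest nonnegative integer with $20^{-J}G\ge r$, or $J=0$ if there is none. Put $g_i=20^{i-J}G$ for $-1\le i\le J$, and $\rho_i=g_{i-1}/M$ for $0\le i\le J$. Then $g_0<20r$. If $J\ge1$, then $g_0\ge r$ and $\rho_0\ge1000$. We may also assume $r\ge M^2$.

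Each {\it level} $i=0,\dots,J$ has a sequence of slots called its {\it visits}, with gaps in $[g_i,2g_i]$. At any moment, its next visit is already scheduled. A loan has level $i$ if it is due at a visit of level $i$. The resets take place at the visits of level $J$, so the fresh points of any slot needed below are known in advance. For $-1\le i<J$, let
\[
Y_i=H_t-(\text{total value of the outstanding loans of level}>i)-\tfrac32M\sum_{\nu=0}^ig_\nu .
\]
After the operations of slot $t$, we have $f_{\widetilde V_t\cup W_t}(m_t)=\ga+\omega_tY_{-1}$.

\medskip\noindent{\it The rules.}
At a visit of level $i$ in slot $t$, close the loans that are due, and reset $h_t$ if $i=J$. Select $y\in\{0,7g_{i-1}\}$ as explained below, with $y=0$ if $i=J$. Then do the following.
\begin{enumerate}
\item If $i<J$ and this is the first visit of level $i$ since the latest visit of level $i+1$, open $N$ loans due at the next visit of level $i+1$.
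\item If $i\ge1$, open loans due at the next visit of level $i-1$, stopping as soon as their total value is at least $y-Y_{i-1}$. Here $Y_{i-1}$ is taken before the visit.
\item Open $M_i$ loans due in slot $t+g$, and schedule the next visit of level $i$ there. Choose the integer $g\in[g_i,2g_i]$ so that $|e|\le3M_i$. For $i\ge1$, the number $e$ is the net change of $Y_{-1}$ during the visit. For $i=0$, it is the final value of $Y_{-1}-y$.
\end{enumerate}
We take $M_i=M$ for $i<J$. The number $M_J$ is chosen at each visit and will be $O(r)$.

A visit of level $i$ leaves $Y_\nu$ unchanged for $\nu>i$. If $i<J$, it lowers $Y_i$ by the value of the loans in rule 1. It changes $Y_\nu$ by $e$ for $\nu\le i-2$. If $i\ge1$ and $Y_{i-1}\le0$ before the visit, then afterward
\begin{equation}\label{refill}
y\le Y_{i-1}-e\le y+3g_{i-1}.
\end{equation}

We show by induction on time that the rules can be followed, that the bound on the total span holds, and that:
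\begin{itemize}
\item[(a)] $Y_{-1}=O(r)$; for $0\le i<J$, we have $|Y_i|\le60Ng_i$, and $Y_i\le0$ just before each visit of level $i+1$;
\item[(b)] any two visits of levels at least $i$ are at least $\rho_i$ slots apart.
\end{itemize}
In particular, each slot holds at most one visit.

\medskip\noindent{\it Choice of $g$.}
Let $S$ be the total value of the loans in rule 3 that would give $e=0$. After the visit, these are the only outstanding loans of level $i$. For $i<J$, their value is therefore $\frac32Mg_i+Y_i-Y_{i-1}$. By (a) and (\ref{refill}), or the definition of $e$ when $i=0$, we get $S=\frac32Mg_i+O(Ng_i)$. For $i=J$, we get $S=H_t+O(MG)$, which has order $rG$ by (\ref{H}). We put $M_J=\lceil S/(1.5G)\rceil=O(r)$.

If $M$ is large compared with $N$, then $1.4M_ig_i\le S\le1.6M_ig_i$ in both cases. The total value of $M_i$ loans of length $g$ is less than $S$ for $g=\lceil g_i\rceil$ and greater than $S$ for $g=\lfloor2g_i\rfloor$. By (\ref{value}), it changes by at most $3M_i$ when $g$ increases by $1$. So a suitable $g$ exists for either choice of $y$.

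\medskip\noindent{\it Choice of $y$, and property (b).}
Let $i<J$. The two choices of $y$ give values of $S$ that differ by between $4g_{i-1}$ and $10g_{i-1}$. By (\ref{value}), the two values of $g$ differ by between $3\rho_i$ and $11\rho_i$. If both candidate slots were closer than $\rho_i$ to scheduled visits of higher level, these would be two distinct visits less than $13\rho_i<\rho_{i+1}$ apart. This contradicts (b). We select a candidate at distance at least $\rho_i$ from all such visits.

For every $i$, past visits and scheduled visits of lower level occur no later than $t+2g_{i-1}$, whereas $g\ge20g_{i-1}$. Thus (b) is preserved.

\medskip\noindent{\it Property (a).}
By the bound on the total span, each $Y_i$ drifts by $O(1)$ per slot, apart from the effects of visits. Let $0\le i<J$. Just after a visit of level $i+1$, (\ref{refill}) gives $Y_i=O(g_i)$, because $e=O(r)$ and $r\le g_0$. The next such visit comes within $40g_i$ slots, so the drift until then is $O(g_i)$.

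By (b), at most $2M+1$ visits of level at least $i+2$ intervene, and at most one of them has level $J$. Together they change $Y_i$ by $O(M^2+r)=O(g_i)$. Choose $N$ so that the starting value, the drift and these changes total at most $17Ng_i$ in absolute value.

The only other change is a single application of rule 1. Its loans have lengths in $[18g_i,40g_i]$, so it lowers $Y_i$ by between $17Ng_i$ and $41Ng_i$. This proves the assertions about $Y_i$.

Likewise, $Y_{-1}=O(r)$ just after a visit of level $0$. The next such visit comes within $40r$ slots. Until then the drift is $O(r)$, and visits of higher level contribute $O(M^2+r)$. This proves (a).

\medskip\noindent{\it The span and the supply of fresh points.}
The total value of the outstanding loans is $H_t-Y_{-1}\le7\si_t/(zT)+O(G+r)$. Since $(G+r)T/\sqrt n$ is small, (\ref{value}) shows that their total span is at most $8\si_t/z$.

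The loans in rule 2 have lengths at least $\rho_{i-1}$ by (b), and total value $O(Ng_{i-1})$ by (a). Their number is therefore $O(NM)$, which is at most $r$. At most one batch from each of the three rules is opened in a given slot, and at most one from each is due there. Thus each slot needs $O(r)$ fresh points, including those tried in rule 3. The implied constant is independent of $B$, so we can choose $B$ to make $T/4$ large enough.

\medskip\noindent{\it Starting the induction.}
Let $t_0$ be the slot containing $na_2$. Make a reset there, and use the same $h_t$ for earlier slots. For $i=J,\dots,0$ in turn, open $M_i$ loans in slot $t_0-i$, due at a first visit $t_0+g$ with $g\in[g_i,2g_i]$. As above, choose $M_J$ and $g$ so that $|Y_{i-1}|\le3M_i$ in slot $t_0$. This is possible because the extra length $i$ is less than $g_i/1000$. These first visits satisfy (b). For rule 1 and the proof of (a), the start plays the role of a preceding visit of every level.
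\end{proof}

\paragraph{The odd window.}
For $m$ in slot $t$ and even $q$ with $|q|\le T$, put
\[
F_q(m)=f_{\widetilde V_t}(m)+f_{W_t+q}(m)-\ga .
\]
By (\ref{win3}), $f'_{V_t}=(-\Lambda+O(1))\omega_t$ and $f'_{W_t+q}=(2\Lambda+O(1))\omega_t$. By (\ref{mixed}) and the bound on the span, the loans alter the derivative by $O(1/n)$. Together with (\ref{win3}) and Lemma \ref{schedule}, this gives
\[
F_q'=(\Lambda+O(1))\omega_t,\qquad F_q-F_{q+2}=(4\Lambda+O(1))\omega_t,\qquad F_0(m_t)=O(T\omega_t).
\]
Hence $F_q(m)=[\Lambda(m-m_t-2q)+O(T)]\,\omega_t$. Choose $\Lambda$ large. Then $F_q(m)$ increases with $m$ and decreases with $q$. It is positive for $q\le-0.1T$ and negative for $q\ge0.6T$.

Let $q(m)$ be the largest even $q\in[-T,T]$ with $F_q(m)\ge0$, and set
\[
A(m)=\widetilde V_t\cup(W_t+q(m)).
\]
Then
\begin{equation}\label{final}
0\le f_{A(m)}(m)-\ga\le5\Lambda\omega_t .
\end{equation}
Within a slot, $q(m)$ is nondecreasing and right-continuous, with $-0.2T\le q(m)\le0.6T$. From one slot to the next, the ends of $W_t$ advance by at least $T-2$. So the odd window never moves backward. Each even point is accepted in a run of consecutive slots. Therefore every point is accepted on a half-open interval of times.

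\paragraph{Endpoints and length.}
All constants are now fixed, and the bound in (\ref{final}) is $O(r/n)=O(1/(d\sqrt n))$. For $k/n\in[a_1,b_1]$, let $[nL(k),nU(k))$ be the set of times at which $k$ is accepted. Without loans, its ends would be $k\mp z\si(k)+O(T)$. A loan moves a lower endpoint by at most $2.01GT=0.201d$. Hence
\begin{equation}\label{close}
|nL(k)-k+z\si(k)|<d/4,\qquad |nU(k)-k-z\si(k)|<d/4 .
\end{equation}
For the other $k$, use the ends $k\mp z\si(\bar k)$, where $\bar k$ is the point of $[na_1,nb_1]$ nearest to $k$. This does not affect $A(m)$ on $[na,nb]$. Since $\si'=O(n^{-1/2})$, (\ref{close}) shows that the interval is $d$-monotone, contains $K/n$, and has length $O(n^{-1/2})$.

Finally, fix $m\in[na,nb]$. Without loans, $n$ times the expected length would be $2z\si(m)+O(T)$, since $\mathbb E|K-m|=O(\sqrt n)$. Counts outside $[na_1,nb_1]$ have probability $O(1/n)$. Up to $O(n^{-1/2})$, the loans therefore change this quantity by at most
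\[
\sum_{\text{loans}}(s'-s)T\,|P_m(j)-P_m(j')|
\le\sum_k|P_m(k)-P_m(k+1)|\sum_{\text{loans}:\ j\le k<j'}(s'-s)T .
\]
For fixed $k$, each loan in the inner sum is outstanding in one of two fixed consecutive slots. By Lemma \ref{schedule}, the inner sum is $O(\sqrt n)$. By (\ref{diff}), the whole expression is $O(1)$. As $T=O(r)$, this completes the proof of Theorem \ref{fund}.

\section{Proof of Theorem \ref{arith}}\label{apparith}

We first bound $\ep_n(1)$ from above. Choose $z_n$ so that $z_n\sqrt n$ is an integer nearest to $z\sqrt n$. Since $2\si(n/2)=\sqrt n$, Lemma \ref{mono} gives a monotone interval with coverage $2\Phi(z_n)-1+O(n^{-3/4})$. Therefore
\begin{equation}\label{up}
\ep_n(1)\le2\phi(z)\|z\sqrt n\|/\sqrt n+O(n^{-3/4}).
\end{equation}
The lower bounds are given by two lemmas.

\begin{lemma}\label{obst}
$\ep_n(1)\ge2\phi(z)\|z\sqrt n\|/\sqrt n-O(1/n)$.
\end{lemma}

\begin{proof}
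Consider a monotone interval of error $\ep$. We may assume $\ep\le n^{-1/2}$. Its acceptance sets are integer intervals $[l,u]$, with $l$ and $u$ nondecreasing. Put $w=u-l+1$, and define $x,y$ as in Lemma \ref{window}. As in (\ref{rag}), we have $x\le-c$, $y\ge c$ and $\min(|x|,y)\le z+O(n^{-1/2})$.

Say that the window is {\it ahead} if $P_m(l)>P_m(u+1)$. For such a window, (\ref{local}) gives
\begin{equation}\label{ahead}
\phi(x)\ge\phi(z)-O(n^{-1/2}).
\end{equation}
We may assume $l+u\ge n$ at time $n/2$. Otherwise reflect $k\mapsto n-k$, $p\mapsto1-p$, and pass to right limits, which preserves the error bound on $[0.1,0.9)$. Thus the window is ahead at time $n/2$. Let $w_0$ be its size. The skewness term in (\ref{local}) vanishes at $p=\frac12$, so
\begin{equation}\label{mid}
\ga-\ep\le\Phi(y)-\Phi(x)+O(1/n)\le2\Phi(w_0/\sqrt n)-1+O(1/n).
\end{equation}
Let $m_1$ be the infimum of the times in $(n/2,0.9n)$ at which the window is not ahead, or $m_1=0.9n$ if there is no such time. Since $\|z\sqrt n\|\le\frac12$, the bound $\ep\ge\phi(z)/\sqrt n-O(1/n)$ would suffice. We distinguish three cases.

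\medskip\noindent
Case (i): $w$ decreases at some time in $(n/2,m_1)$. Say that $[l,u]$ changes to $[l',u']$. At this time $P_m(l)\ge P_m(u+1)$. By log-concavity of the binomial probabilities, no forward translate of $[l,u]$ has greater probability than $[l,u]$. The translate ending at $u'$ contains $[l'-1,u']$. So the coverage falls by at least $P_m(l'-1)$. By (\ref{ahead}) and $\si\le\sqrt n/2$, this is at least $2\phi(z)/\sqrt n-O(1/n)$. Hence $\ep\ge\phi(z)/\sqrt n-O(1/n)$.

\medskip\noindent
Case (ii): $w$ does not decrease before $m_1$, and $m_1<0.9n$. By log-concavity, a window that is ahead remains ahead when $l$ and $u$ are increased at fixed $m$. Therefore the window $A(m_1-)$ satisfies $P_{m_1}(l)=P_{m_1}(u+1)$. By (\ref{local}), it has $\phi(x)=\phi(y)+O(n^{-1/2})$, and hence $x+y=O(n^{-1/2})$. Its size is at least $w_0$, and $2\si(m_1)\le\sqrt n$. Now (\ref{win}) gives
\[
\ga+\ep\ge2\Phi(w_0/\sqrt n)-1-O(1/n).
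\]
Combining this with (\ref{mid}), and recalling that $w_0$ is an integer, we get
\[
\ep\ge2|\Phi(w_0/\sqrt n)-\Phi(z)|-O(1/n)\ge2\phi(z)\|z\sqrt n\|/\sqrt n-O(1/n).
\]

\noindent
Case (iii): $w$ does not decrease before $m_1=0.9n$. By (\ref{mid}), $w\ge z\sqrt n-O(1)$. On $[0.9n-n^{3/4},0.9n)$, we have $\si=(0.3+o(1))\sqrt n$, so $y-x\ge10z/3-o(1)$. By (\ref{ahead}), $y\ge7z/3-o(1)$. Since $\ga>\frac12$, we have $z>0.674$ and
\[
\phi(7z/3)/\phi(z)=e^{-20z^2/9}<0.37 .
\]
By (\ref{win}), the coverage rises at a rate of at least $2.1\phi(z)/\sqrt n$ while $l$ is constant; changes of $u$ only raise it further. Since $l=m+O(\sqrt n)$, it takes at most $(1+o(1))n^{3/4}$ values in this period. It is therefore constant for a time at least $1-o(1)$. Hence $\ep\ge\phi(z)/\sqrt n$.
\end{proof}

\begin{lemma}\label{sort}
$\ep_n(1)-O(d^2/n)\le\ep_n(d)\le\ep_n(1)$.
\end{lemma}

\begin{proof}
The second inequality is immediate. For the first, take a $d$-monotone interval and sort its lower and upper endpoints separately into nondecreasing order. This preserves $L\le U$. Before and after sorting,
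\[
C(p)=\Pr\{L(K)\le p\mid p\}-\Pr\{U(K)\le p\mid p\}.
\]
If $u$ is the largest element of $\{k:L(k)\le p\}$, this set contains every count $k\le u-d$. Sorting replaces it with the initial segment of the same size, moving at most $d$ points by at most $d$ steps each. By (\ref{diff}), its probability changes by $O(d^2/n)$. The same applies to $U$.
\end{proof}

The first assertion of Theorem \ref{arith} follows from (\ref{up}) and Lemmas \ref{obst} and \ref{sort}. The second follows from (\ref{up}), Lemma \ref{obst} and Theorem \ref{fund}(I).

\section{Proof of Theorem \ref{trade}}\label{apptrade}

In view of Theorem \ref{fund}, it remains to secure $C(p)\ge\ga$ outside $[a,b]$. In the construction of statement (III), change the ends for $k/n\notin[a_1,b_1]$ to
\[
k\mp(z\si(k)+d/4),\qquad \si(k)^2=k(n-k)/n .
\]
Since $|\si(k)-\si(j)|\le\sqrt{|k-j|}$, (\ref{close}) shows that the interval is still $d$-monotone. The estimates on $[a,b]$ remain valid. Each new interval contains every time at which $k$ was accepted in the construction. By (\ref{final}), $C(p)\ge\ga$ on $[a_2,b_2]$.

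Let $p\notin[a_2,b_2]$. Every count with $|k-m|\le z\si(m)+d/5$ has one of the new intervals. It is accepted at time $m$, because $z\sqrt{|k-m|}<d/20$ when $c_1$ is large. If $\si(m)\le(d/5)\sqrt{1-\ga}$, these counts have probability at least $\ga$ by Chebyshev's inequality. Otherwise, the Berry--Esseen inequality shows that their probability is at least $\ga+cd/\si(m)-O(1/\si(m))\ge\ga$. This proves the theorem.

\section{Proof of Theorem \ref{floor}}\label{appfloor}

Let $I$ be the middle third of $[na,nb]$, and put $I_k=[nL(k),nU(k))$. Discard all $k\notin[na,nb]$. By the fourth moment bound, this changes the coverage on $I$ by $O(n^{-2})$. We may assume that the error is at most $\ga/2$. Under any of the endpoint conventions, this gives
\[
\sum_k\int_{I_k\cap I}P_m(k)\,dm\ge cn .
\]
By (\ref{local}), each term is $O(\min\{1,|I_k|/\sqrt n\})$. The terms with $|I_k|<\eta\sqrt n$ total $O(\eta n)$. At most $\eta\beta n$ indices have $|I_k|>\sqrt n/\eta$. Among the remaining intervals, only $O(\sqrt n)$ reach an end of $I$. So, for a small constant $\eta$, at least $cn$ indices satisfy $\eta\sqrt n\le|I_k|\le\sqrt n/\eta$ and have both endpoints in the interior of $I$. Call these indices {\it good}.

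At the lower endpoint $m$ of a good index $k$, we have $P_m(k)\ge c/\sqrt n$. For closed intervals, the coverage at $m$ exceeds its left limit by at least $P_m(k)$. For open intervals, its right limit exceeds its value at $m$ by at least $P_m(k)$. This proves the second assertion.

For the first assertion, we use the identity
\[
\int_If''_{A(m)}(m)\,dm=\sum_k\int_{I_k\cap I}\partial_m^2P_m(k)\,dm .
\]
Each term is the increment of $\partial_mP_m(k)$ across $I_k\cap I$, and $\partial_mP_m(k)$ has the sign of $k-m$. Since $nL(k)\le k\le nU(k)$, the terms with $k\in I$ are nonpositive. A term with $k\notin I$ is at most $|\partial_mP_m(k)|$ at the nearer end of $I$, and these bounds total $O(n^{-1/2})$ by (\ref{score}). A good index has an endpoint at distance between $\eta\sqrt n/2$ and $\sqrt n/\eta$ from $k$, so its term is at most $-c/n$. Hence the integral on the left is at most $-c$.

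The endpoints divide $I$ into $O(n)$ pieces, on each of which $A(m)$ is constant. By (\ref{score}), the pieces shorter than $\ell$ contribute $O(\ell)$ to the integral. For a small constant $\ell$, there is therefore a point, in a piece of length at least $\ell$, at which $f''_{A(m)}(m)\le-c/n$. Third derivatives are $O(n^{-3/2})$, so the second derivative is at most $-c/(2n)$ on a subinterval of that piece of length $\ell$. On this subinterval the coverage varies by at least $c\ell^2/(16n)$. This completes the proof.

\end{document}
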